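# Tight lower bounds for constant capacitated lot sizing with equal length step-wise production costs and concave holding costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Akbalik and Rapine gave three dynamic programs for single-item lot sizing over $T$ periods with a constant batch size, a fixed cost per batch and non-speculative costs. They run in time $\mathcal O(T^3)$ without capacity, $\mathcal O(T^4)$ when a constant capacity is a multiple of the batch size, and $\mathcal O(T^6)$ for an arbitrary constant capacity. We prove that all three are optimal, up to constant factors, in the model for which they were designed. In that model setup costs vary over time, and each period has its own non-decreasing concave holding cost, accessed by evaluation. Every exact algorithm, even a randomized one, needs respectively $\Omega(T^3)$, $\Omega(T^4)$ and $\Omega(T^6)$ evaluations. This holds with a stationary cost per batch, no unit production cost and polynomially bounded data. When the capacity holds $K\ge 2T$ full batches, the number of evaluations required is $\Theta(T^4\min\{K,T^2\})$. Under the strong exponential time hypothesis, the exponents 3, 4 and 6 remain optimal when the holding costs are given by circuits.

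**keywords:** Single-item capacitated lot sizing, step-wise costs, concave holding costs, lower bounds, query complexity.

## 1 Introduction

When goods are produced in batches or shipped in trucks, each batch carries a fixed cost on top of the setup cost of the period. The resulting problem is the capacitated lot sizing problem with step-wise costs (CLSP-SW). Akbalik and Rapine (2008) solve it for a constant batch size $B$ and a constant capacity $P$, under non-speculative production costs and non-decreasing concave holding costs. Their running times are $\mathcal O(T^3)$ for $P=+\infty$, $\mathcal O(T^4)$ when $B$ divides $P$, and $\mathcal O(T^6)$ otherwise.

The last bound looks far from optimal. The only new feature of the third case is that the last batch of a full period cannot be filled, and this costs two powers of $T$. Moreover, several lot sizing algorithms of similar degree have since been accelerated substantially.

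We show that none of the three bounds can be improved under their original assumptions. We count only evaluations of the holding cost functions, so the lower bounds apply to any exact method, whatever else it computes. They use holding costs that are nonlinear and vary over time, and setup costs that vary over time. They say nothing about linear holding costs.

The main step is the construction of an instance with $\Omega(T)$ periods in each of which $\Omega(T^5)$ different inventory levels are reached by optimal plannings, although the holding costs of these periods are strictly concave. Each of these $\Omega(T^6)$ cost values can be lowered slightly without destroying concavity, and an algorithm has to look for such a change.

Strict concavity is what makes the construction difficult. An inventory level is the combined effect of five decisions. A strictly concave cost couples these decisions and favours their extreme combinations, so every coupling has to be cancelled elsewhere in the horizon. The incomplete batch makes this possible. Filling a period up to $P$, rather than up to its last full batch, lowers the inventory needed earlier, but raises the remainder of that inventory modulo $B$. The same decision thus enters two inventory levels with opposite signs.

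Section 2 discusses earlier work and Section 3 states the model. Section 4 reduces lower bounds to the construction of instances with many optimal plannings. Section 5 treats uncapacitated production and Section 6 the capacitated cases. Section 7 gathers the results and lists open questions.

## 2 State of the art

We first recall the algorithms, then the known limits.

The uncapacitated problem goes back to Wagner and Whitin (1958). Florian and Klein (1971) solve the constant capacity problem with concave costs in $\mathcal O(T^4)$ time. Van Hoesel and Wagelmans (1996) obtain $\mathcal O(T^3)$ for linear holding costs. Fixed costs per batch are studied by Lippman (1969), Pochet and Wolsey (1993), Li et al. (2004) and Van Vyve (2007), with capacities that are absent or multiples of the batch size.

The closest work is that of Akbalik and Rapine (2008), whose capacitated results appeared in Akbalik and Rapine (2012). They combine setup costs, costs per batch and an arbitrary constant capacity. We know of no faster algorithm under their assumptions. Our plannings are modelled on their decomposition into subplans and sub-intervals, and our five decisions correspond to the indices of their recursion.

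For piecewise concave production costs with a fixed number $k$ of stationary breakpoints, Koca et al. (2014) give an $\mathcal O(T^{2k+3})$ algorithm. Ou (2017) obtains $\mathcal O(T^{k+2}\log T)$ for piecewise linear production costs. Papadopoulos (2026) obtains expected time $\mathcal O(T^{k+2})$ for concave pieces, assuming constant-time cost evaluations as we do. Mehiri et al. (2026) derive many polynomial cases from small grids of cumulative production levels. In CLSP-SW the number of breakpoints is about $P/B$, which is not fixed.

On the negative side, time-varying capacities make lot sizing NP-hard (Florian et al. 1980), and so do time-varying batch sizes (Akbalik and Rapine 2013). Dey and Shah (2021) prove exponential lower bounds on branch-and-bound trees. Halman et al. (2012) prove lower bounds for newsvendor problems whose data are given by oracles. None of these results bounds the exponent of a polynomial case of CLSP-SW.

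Hiding a small change at one of many points, as we do in Section 4, is a standard argument in query complexity. Building instances with many optimal solutions is close in spirit to lower bounds for parametric optimization (Carstensen 1983). Our contribution lies in the instances of Sections 5 and 6.

## 3 Problem formulation

Integer demands $d_1,\dots,d_T\ge0$ are given. We write $D_t=\sum_{i<t}d_i$ and $D=D_{T+1}$. A *planning* is an integer vector $x$ with $0\le x_t\le P$ whose entering inventories
$$s_t=\sum_{i<t}x_i-D_t$$
satisfy $s_t\ge0$ and $s_{T+1}=0$. The aim is to minimize $\sum_t\big(p_t(x_t)+h_t(s_t)\big)$.

**Production.** Producing $x$ units in period $t$ costs
$$p_t(x)=p^f_t\,\mathbf 1_{\{x>0\}}+p^b_t\lceil x/B\rceil+p^u_t\,x .$$
The setup costs $p^f_t$ are arbitrary positive numbers. The non-negative coefficients $p^b_t$ and $p^u_t$ are non-increasing in $t$. A positive production is called a *lot*, and the *waste* of a lot of size $x$ is $B\lceil x/B\rceil-x$.

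**Storage.** Each $h_t$ is non-negative, non-decreasing and concave.

**Model of computation.** An algorithm knows all the data except the functions $h_t$. An *evaluation* returns $h_t(s)$ for a pair $(t,s)$ of its choice. The algorithm may be adaptive and randomized. On every instance it must be correct with probability at least $2/3$. Our bounds hold whether its task is to output the optimal cost or an optimal planning.

The *evaluation complexity* of a class of instances is the least worst-case expected number of evaluations of such an algorithm. It is a lower bound on running time.

We quote two results, which are used only for the upper bounds.

**Property 1 (Akbalik and Rapine 2008, Property 3 and Sections 5–6).** *Under the above assumptions:*

*(a) There is an optimal planning in which every period with $s_t>0$ produces $P$ or a multiple of $B$.*

*(b) If evaluations and arithmetic operations take constant time, the problem can be solved in time $\mathcal O(T^3)$ for $P=+\infty$, $\mathcal O(T^4)$ for $P$ a multiple of $B$, and $\mathcal O(T^6)$ for arbitrary $P$.*

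## 4 Perturbation properties

**Definition 1 (Cost structure).** *A cost structure is a function*
$$Z(x)=\sum_t\Big(p^f_t\,\mathbf 1_{\{x_t>0\}}+p^b\lceil x_t/B\rceil+h_t(s_t)\Big),$$
*where $p^f_t$ and $p^b$ are integers and each $h_t:\{0,\dots,D\}\to\mathbb Z$ is concave with $h_t(0)=0$. It is admissible if $p^b$ and all $p^f_t$ are positive and all $h_t$ are non-decreasing.*

An instance with an admissible cost structure, called an *admissible instance*, satisfies the assumptions of Section 3. Its cost per batch is stationary and it has no unit production cost.

**Definition 2 (Exposed pair).** *In an admissible instance, a pair $(t,\sigma)$ with $0<\sigma<D$ is exposed if some optimal planning has $s_t=\sigma$ and*
$$h_t(\sigma-1)-2h_t(\sigma)+h_t(\sigma+1)\le-2 .$$

**Property 2.** *Lower $h_t(\sigma)$ by one at every pair of a non-empty set of exposed pairs. The instance remains admissible and its optimal cost decreases. If the set consists of one pair $(t,\sigma)$, every new optimal planning has $s_t=\sigma$.*

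**Proof.** A second difference grows by at most 2 at a lowered point, and does not grow elsewhere. Concavity is therefore preserved. At an exposed pair,
$$h_t(\sigma)-h_t(\sigma-1)\ge h_t(\sigma+1)-h_t(\sigma)+2\ge2,$$
so monotonicity is preserved too. Some optimal planning becomes cheaper, while a planning that visits no lowered pair keeps its cost. □

**Property 3.** *Let $I$ be an admissible instance with $N$ exposed pairs. An algorithm that solves all admissible instances with the same demands, batch size and capacity makes at least $N/3-T$ evaluations on $I$ in expectation.*

**Proof.** Let $I_{t\sigma}$ be obtained by lowering the single exposed pair $(t,\sigma)$. Let $e_{t\sigma}$ be the probability that the run on $I$ evaluates $h_t(\sigma)$. With the same random choices, the runs on $I$ and $I_{t\sigma}$ coincide unless this evaluation is made.

If the task is to output the optimal cost, the two correct answers differ. Hence $e_{t\sigma}\ge1/3$.

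If the task is to output a planning, Property 2 gives
$$\tfrac23\le e_{t\sigma}+\Pr[\text{the output on } I \text{ has } s_t=\sigma].$$
Summed over all pairs, the last term contributes at most $T$. In both cases $\sum e_{t\sigma}\ge N/3-T$. □

The restriction to integer quantities is harmless. If real quantities are allowed, extend each $h_t$ by linear interpolation, and by a constant beyond $D$. One real evaluation is simulated by two integer ones. Plannings with given upper bounds on the numbers of batches form a flow polytope with integer vertices. So every real planning is a convex combination of integer plannings whose average cost is no larger, and Property 2 still holds.

### Priorities

We build costs in layers. Let $Z_0,\dots,Z_k$ be cost structures, and let $L$ be an integer larger than $2|Z_i(x)|$ for all $i$ and all plannings $x$. Then $\sum_iL^{k-i}Z_i$ orders plannings lexicographically by $(Z_0,\dots,Z_k)$.

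Strict concavity will come from
$$q(s)=2Ds-s^2,$$
which is increasing on $\{0,\dots,D\}$ and has second difference $-2$.

Our horizons are divided into *zones*. The periods of a zone are numbered **downwards**: a zone $F$ of length $n$ consists of $F_n,F_{n-1},\dots,F_1$ in chronological order. A zone name used as a subscript stands for its first period, so $s_F$ is the inventory entering zone $F$. A horizon can always be lengthened by appending periods without demand.

## 5 Lower bound for uncapacitated production

This case shows the method with only two decisions.

### 5.1 Structure of the optimal solutions

Fix $n\ge2$, and let $B=2n$ and $S=(n+2)B$. The horizon consists of period 1 followed by zones $H$, $F$ and $V$ of $n$ periods each. Demands are defined by $D_t=0$ up to $t=H_1$ and
$$D_{F_i}=S-Bi-n,\qquad D_{V_i}=2S-i,\qquad D=3S-n .$$
For $1\le f,v\le n$, the *canonical planning* $x(f,v)$ has three lots:
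$$x_1=S-Bf-v,\qquad x_{F_f}=S+Bf,\qquad x_{V_v}=S-n+v .$$
It is feasible, since its inventories are:

- $S-Bf-v$ throughout $H$;
- $B(i-f)+n-v\le S$ at $F_i$ for $i\ge f$, and $S+Bi+n-v\ge S$ for $i<f$;
- $i-v$ at $V_i$ for $i\ge v$, and $S-n+i$ for $i<v$.

**Example 1.** For $n=2$ we have $B=4$ and demands $(0,0,6,4,20,1,15)$. The canonical plannings are $(11,0,0,0,20,0,15)$, $(10,0,0,0,20,16,0)$, $(7,0,0,24,0,0,15)$ and $(6,0,0,24,0,16,0)$. Each uses 12 batches. The date of the second lot fixes the number of batches of the first lot, and the date of the third lot fixes its waste.

Let $Z_0$ be the number of batches. Let $Z_1$ consist of the holding cost $s_F+s_V$ and of the setup costs 1 in period 1, 2 in each period of $H$, $Bi$ at $F_i$ and $2i$ at $V_i$.

**Property 4.** *The lexicographic minimizers of $(Z_0,Z_1)$ are exactly the canonical plannings.*

**Proof.** At least $3S/B$ batches are needed, and canonical plannings use that many. So a minimizer of $Z_0$ has total waste $n$.

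Take such a planning, and let $X_t$ and $\omega_t$ be its production and its waste before period $t$. Then $\omega_F\le\omega_V\le n$, and $X_t+\omega_t$ is a multiple of $B$.

Some lot precedes $F$. The setups before $F$ thus cost at least 1, with equality only for a single lot in period 1. Up to a constant, the rest of $Z_1$ is
$$J=X_F+X_V+(\text{setup costs paid in } F \text{ and } V).$$
Canonical plannings have $J=3S$. If $F$ has no lot, then $X_F=X_V\ge2S-n$ and $J>3S$. If $V$ has no lot, then $X_V=3S-n$ and $X_F\ge3n$, so again $J>3S$.

Otherwise let $F_f$ and $V_v$ be the first production periods of the two zones. Feasibility gives $X_F\ge S-Bf-n$ and $X_V\ge2S-v$. Rounding up to multiples of $B$ yields $X_F+\omega_F\ge S-Bf$ and $X_V+\omega_V\ge2S$.

- If $X_V+\omega_V\ge2S+B$, then $J\ge3S+B+2v-2n>3S$.
- If $X_V+\omega_V=2S$, then $\omega_V\le v$, and $J\ge3S+2v-\omega_F-\omega_V\ge3S$.

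Equality forces one lot in each of the two zones, $X_F=S-Bf-v$ and $X_V=2S-v$. This is $x(f,v)$. □

### 5.2 Counting the evaluations

**Theorem 1.** *For $P=+\infty$, the evaluation complexity is $\Theta(T^3)$. The lower bound holds for admissible instances with data polynomially bounded in $T$.*

**Proof.** Put the holding cost $q(s)$ in each period of $H$, and $2nB\min\{s,S\}$ in each period of $F$. Evaluate these costs on $x(f,v)$, ignoring terms that depend on $f$ alone or on $v$ alone. Zone $H$ gives $-n(S-Bf-v)^2$, which leaves $-2nBfv$. Zone $F$ gives $-2nB(n-f+1)v$, which leaves $+2nBfv$.

The total therefore has the form $\varphi(f)+\psi(v)$ with integer values. Add the setup costs $-\varphi(i)$ at $F_i$ and $-\psi(i)$ at $V_i$. We obtain a cost structure $Z_2$ that vanishes on all canonical plannings.

For a large enough $L$, polynomial in $n$, the structure $L^2Z_0+LZ_1+Z_2$ is admissible. By Property 4 all canonical plannings are optimal for it. The $n^2$ levels $S-Bf-v$ are distinct, so zone $H$ contains $n^3$ exposed pairs, while $T=3n+1$. Properties 3 and 1(b) conclude. □

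## 6 Lower bounds for constant capacitated production

One construction serves both capacitated cases. Fix integers $n\ge2$, $1\le m\le n$ and $K\ge15nm$. The bound $\Omega(T^6)$ corresponds to $m=n$. Set
$$B=4n^2,\qquad r=B-n,\qquad Q=KB,\qquad P=Q+r,$$
$$E=3n^2,\qquad \Delta=4n,\qquad G=5nm .$$
In the terminology of Akbalik and Rapine, a period producing $Q$ is B-saturated and a period producing $P$ is P-saturated.

### 6.1 Demands and canonical plannings

The horizon starts with the $2n$ periods $a_n,b_n,a_{n-1},b_{n-1},\dots,a_1,b_1$. They are followed by the zones $H,M,R,U,F,W,V$, in this order. Zones $R$ and $F$ have $m$ periods and the others have $n$, so $T=7n+2m$. We also write $a_0$ for $H_n$.

Demands are defined by $D_t=Q\bar Y_t-B\bar C_t-\bar\omega_t$, with the following values.

| $t$ | $\bar Y_t$ | $\bar C_t$ | $\bar\omega_t$ |
|---|---|---|---|
| $a_i$ | $n-i$ | $0$ | $0$ |
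| $b_i$ | $n-i+1$ | $0$ | $E$ |
| $H_i,\ M_i$ | $n$ | $0$ | $0$ |
| $R_i$ | $2n+1$ | $\Delta i+n$ | $E$ |
| $U_i$ | $2n+2$ | $G$ | $E$ |
| $F_i$ | $3n+2$ | $\Delta i$ | $E$ |
| $W_i$ | $3n+3$ | $G+n$ | $E$ |
| $V_i$ | $4n+3$ | $G$ | $E-n+i$ |
| $T+1$ | $4n+4$ | $G$ | $E$ |

From one period to the next, either $\bar Y$ increases, or it is unchanged and neither $\bar C$ nor $\bar\omega$ increases. Since $Q>B(G+n)+E$, all demands are non-negative.

We describe plannings in the same coordinates. A lot of size $x$ has $c=K-\lceil x/B\rceil\ge-1$ *missing batches*. If its waste is $w$, then $x=Q-Bc-w$. Let $Y_t$ be the number of lots before period $t$, $C_t$ their total number of missing batches, and $\omega_t$ their total waste. Put
$$z_t=BC_t+\omega_t,\qquad \theta_t=nC_t+\omega_t .$$
Then
$$s_t=QY_t-z_t-D_t=Q(Y_t-\bar Y_t)+B(\bar C_t-C_t)+(\bar\omega_t-\omega_t), \tag{1}$$
$$r\omega_t+nz_t=B\theta_t. \tag{2}$$

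A lot with $c=-1$ has $w\ge n$, with equality only for $x=P$. Hence every lot has $nc+w\ge0$, with equality exactly for $x\in\{Q,P\}$. So $\theta_t$ is non-decreasing in $t$, and only lots of size $Q$ or $P$ leave it unchanged.

**Definition 3 (Canonical planning).** *Let $1\le j,v\le n$, $1\le f\le m$ and $0\le\rho,\tau\le n$. The planning $x(j,f,v,\rho,\tau)$ has the following lots and no others:*

- *$Q$ at each $a_i$ with $1\le i\le n$, except for $Q-\big(E-n+v-n\rho-n\tau\big)$ at $a_j$;*
- *$Q-B(\Delta f+\rho)$ at $b_j$, and $Q$ at $b_{j-1},\dots,b_1$;*
- *$Q$ in the last $n+1-j$ periods of $M$, and $Q$ at $R_f$;*
- *$P$ in the last $\rho$ periods of $U$, and $Q$ in its other periods;*
- *$Q-B(G+\tau-\Delta f)$ at $F_f$;*
- *$P$ in the last $\tau$ periods of $W$, and $Q$ in its other periods;*
- *$Q-n+v$ at $V_v$.*

All these lots lie in $(0,P]$. Summing them gives $(Y,C,\omega)_{T+1}=(4n+4,G,E)$, so $s_{T+1}=0$. It also gives
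$$\begin{aligned}
C_V&=G, & \omega_V&=E-n+v,\\
C_W&=G+\tau, & \omega_W&=\omega_V-n\tau,\\
C_F&=\Delta f, & \omega_F&=\omega_W,\\
C_R&=\Delta f+\rho, & \omega_R&=\omega_F-n\rho .
\end{aligned}\tag{3}$$
In particular $0<\omega_R\le E<B$, and
$$z_R=B\Delta f+\omega_F+r\rho,\qquad z_W=BG+\omega_V+r\tau. \tag{4}$$

By (1), the inventories of a canonical planning are as follows.

| $t$ | $s_t$ |
|---|---|
| $a_i$ | $0$ if $i\ge j$; $\ (j-i)Q-z_R$ if $i<j$ |
| $b_i$ | $E$ if $i>j$; $\ E-\omega_R$ if $i=j$; $\ (j-i)Q-z_R+E$ if $i<j$ |
| $H_i$ | $jQ-z_R$ |
| $M_i$ | at least $jQ-z_R$ |
| $R_i$ | $B(\Delta i+n)+E-z_R$, plus $Q$ if $i<f$ |
| $U_i$ | $(n-i)Q+BG+E-z_F-r\min\{i,\rho\}$ |
| $F_i$ | $B\Delta(i-f)+E-\omega_F$ if $i\ge f$; $\ Q+B\Delta i+E-z_W$ if $i<f$ |
| $W_i$ | $(n-i)Q+Bn+E-\omega_V-r\min\{i,\tau\}$ |
| $V_i$ | $i-v$ if $i\ge v$; $\ Q-n+i$ if $i<v$ |

We have $z_F+r\rho=z_R\le B(\Delta f+n)+E\le BG+E<Q$ and $z_W<Q$. All entries are therefore non-negative, and canonical plannings are feasible.

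**Property 5.** *The inventory $s_H=jQ-z_R$ of a canonical planning determines $(j,f,v,\rho,\tau)$.*

**Proof.** We have $s_H=jQ-BC_R-\omega_R$ with $0<\omega_R<B$ and $0<C_R<K$. Euclidean division recovers $j$, $C_R$ and $\omega_R$. Since $\rho<\Delta$, the value $C_R$ gives $f$ and $\rho$. Finally $\omega_R=E-n+v-n(\rho+\tau)$ gives $v$ modulo $n$, hence $v$, and then $\tau$. □

### 6.2 Structure of the optimal solutions

Three layers of costs will make the canonical plannings dominant. The first layer, $Z_0$, is the number of lots plus the number of batches.

**Property 6.** *Canonical plannings minimize $Z_0$. Every minimizer has $(Y,C,\omega)_{T+1}=(4n+4,G,E)$ and satisfies, for all $t$:*

*(a) $Y_t\ge\bar Y_t$. If equality holds, then $C_t\le\bar C_t$. If both are equalities, then $\omega_t\le\bar\omega_t$.*

*(b) If $Y_t>\bar Y_t$, then $s_t\ge B+\bar\omega_t-\omega_t>0$. Moreover $s_t=0$ only if $(Y_t,C_t,\omega_t)=(\bar Y_t,\bar C_t,\bar\omega_t)$.*

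**Proof.** A planning needs at least $\lceil D/B\rceil=(4n+4)K-G$ batches. This exceeds $(4n+3)(K+1)$, because $K-G\ge10n$. So it needs at least $4n+4$ lots. Canonical plannings meet both bounds. Hence every minimizer does, which gives the values at $T+1$.

Each lot has $c\ge-1$, so $-(4n+4)\le C_t\le G+4n+4$. It follows that
$$|\bar C_t-C_t|\le G+5n+4\le K-1,\qquad |\bar\omega_t-\omega_t|\le E<B .$$
Thus $s_t$ has the sign of the first non-zero term on the right of (1). Both claims follow. □

The second layer fixes the number of lots in each zone:
$$Z_1=Y_R+Y_U+Y_F+Y_W+Y_V+(Y_M-Y_H)+(Y_R-Y_H)+\sum_{i=0}^{n-1}\min\{s_{a_i},1\}.$$
Each term before the sum counts the lots in an interval of periods, so it is a non-negative setup cost.

**Property 7.** *Canonical plannings minimize $(Z_0,Z_1)$ lexicographically. Every minimizer has $Y_t=\bar Y_t$ for $t\in\{R,U,F,W,V\}$, and there is a $j\in\{1,\dots,n\}$ such that:*

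*(a) $x_{a_i}=Q$ and $x_{b_i}=0$ for $i>j$, and each of $a_j,b_j,\dots,a_1,b_1$ has a lot;*

*(b) $H$ has no lot, $M$ has $n+1-j$ lots, each of $R,F,V$ has one lot, and every period of $U$ and $W$ has a lot.*

**Proof.** Take a minimizer of $Z_0$ and let $j=Y_H-n$, so that $0\le j\le n$. For $0\le i<j$ we have $Y_{a_i}\ge n+j-2i>\bar Y_{a_i}$, and hence $s_{a_i}>0$. The sum in $Z_1$ is thus at least $j$. Also $Y_R-Y_H\ge n+1-j$. Therefore
$$Z_1\ge\bar Y_R+\bar Y_U+\bar Y_F+\bar Y_W+\bar Y_V+n+1,$$
and canonical plannings attain this value.

Equality forces $Y_t=\bar Y_t$ at the five periods, and $Y_M=Y_H$. This gives (b). It also gives $j\ge1$, since $M$ has only $n$ periods.

Equality further forces $s_{a_i}=0$ for $i\ge j$. By Property 6(b), $Y_{a_j}=n-j$, so all $2j$ periods from $a_j$ to $b_1$ have a lot. For the same reason, each pair $a_i,b_i$ with $i>j$ contains exactly one lot, of size $Q$. It lies at $a_i$, because $s_{a_i}=0$ and $d_{a_i}>0$. □

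The third layer, $Z_2$, fixes the sizes of the lots. Its holding costs are
$$r^2\sum_{i=1}^n\min\{s_{b_i},E\}+rn\,s_R+nB\,s_W .$$
Its setup costs are $\tfrac12rBn\Delta\,i$ at both $R_i$ and $F_i$, and $B^2i$ at $V_i$.

**Property 8 (Dominance).** *Canonical plannings minimize $(Z_0,Z_1,Z_2)$ lexicographically. For every minimizer $x$ there is a canonical planning whose inventory is nowhere higher, which has the same production periods outside $M$ and the same number of lots in $M$.*

**Proof.** Let $x$ minimize $(Z_0,Z_1)$, let $j$ be as in Property 7, and let the lots of zones $R,F,V$ lie at $R_g,F_f,V_v$.

For $i>j$ we have $s_{b_i}=E$. For $i<j$ we have $Y_{b_i}>\bar Y_{b_i}$, so $s_{b_i}\ge B>E$ by Property 6(b). Put $u=\max\{0,E-s_{b_j}\}$. Up to a constant independent of $x$,
$$Z_2=-r^2u-rn\,z_R-nB\,z_W+rBn\Delta\frac{f+g}2+B^2v .$$
By (2), this equals another constant plus $r^2\delta_1+rB\delta_2+rB\delta_3+B^2\delta_4$, where
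$$\begin{aligned}
\delta_1&=\omega_R-u, & \delta_2&=\omega_F+n\Delta\frac{f+g}2-\theta_R,\\
\delta_3&=\omega_W-\omega_F, & \delta_4&=nG+E-n+v-\theta_W .
\end{aligned}$$
By (3), all four vanish on canonical plannings. We show that they are non-negative, and note what their vanishing implies.

*The term $\delta_1$.* We have $Y_{b_j}=\bar Y_{b_j}$, so $C_{b_j}\le0$ and $s_{b_j}\ge E-\omega_{b_j}$. Hence $u\le\omega_{b_j}\le\omega_R$.

*The term $\delta_2$.* Property 6(a) at $R_g$ and at $F_f$ gives $C_R\le\Delta g+n$ and $C_F\le\Delta f$. From $\omega_R\le\omega_F$ and $\theta_R\le\theta_F$ we get
$$\theta_R\le\omega_F+n\min\{C_R,C_F\}\le\omega_F+n\min\{\Delta g+n,\Delta f\}\le\omega_F+n\Delta\frac{f+g}2 .$$
The last inequality is strict unless $g=f$, because $n<\Delta/2$.

If $\delta_2=0$, then $g=f$ and $\theta_R=\omega_F+n\Delta f\ge\theta_F\ge\theta_R$. So $C_F=\Delta f$, and every lot of $R$ and $U$ has size $Q$ or $P$. Let $\rho$ be the number of size $P$. Then $C_R=\Delta f+\rho$ and $\omega_R=\omega_F-n\rho$. The bound on $C_R$ gives $\rho\le n$.

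*The term $\delta_3$.* It is the waste of the lot at $F_f$, hence non-negative.

*The term $\delta_4$.* Apply Property 6(a) at $V_v$. Either $C_V=G$ and $\omega_V\le E-n+v$, or $C_V\le G-1$ and $\theta_V\le nG-n+E$. In both cases
$$\theta_W\le\theta_V\le nG+E-n+v .$$
If $\delta_4=0$, we are in the first case, since $v\ge1$. Then $\omega_V=E-n+v$, and every lot of $W$ has size $Q$ or $P$. Let $\tau$ be the number of size $P$.

This proves the first claim. It also shows that a minimizer $x$ of $(Z_0,Z_1,Z_2)$ satisfies (3). Since $u=\omega_R>0$, its lot at $a_j$ is $Q-\omega_R$, and its lots from $b_j$ to $M_1$ have no waste.

Compare $x$ with $x'=x(j,f,v,\rho,\tau)$. They have the same production periods outside $M$, and $x'$ produces as late as possible in $M$. Hence $Y'_t\le Y_t$ for all $t$. By (1), it remains to check that $z'_t\ge z_t$.

- The two plannings have the same lots before $b_j$, in $F$ and in $V$, and the same values of $z$ at $R,F,W,V$.
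- From $b_j$ to $M_1$, the lots of $x$ have no waste, so they are at most $Q$. Hence $z_t\le z_R=z'_t$ for $b_j<t\le R_m$.
- In $R\cup U$, a lot of size $P$ lowers $z$ by $r$ and a lot of size $Q$ leaves it unchanged. Both plannings have $\rho$ lots of size $P$ there, and $x'$ places them last. The same argument applies in $W$. □

### 6.3 Strict concavity with equal costs

The last layer must be strictly concave in zone $H$ and yet give all canonical plannings the same cost. It rests on the identity
$$n(y+rk)^2+r(y-nk)^2=By^2+nrBk^2, \tag{5}$$
in which the two cross terms cancel.

**Property 9.** *There is a cost structure $Z_3$ that vanishes on all canonical plannings and has second differences at most $-2$ in every period of $H$. It has no cost per batch and no setup cost in $M$. Its holding costs are non-decreasing, apart from linear terms in $s_R$ and $s_W$.*

**Proof.** Let $Z'$ be the sum of the following non-decreasing concave holding costs.

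| Line | Periods | Holding cost |
|---|---|---|
| 1 | every $H_i$ | $r\,q(s)$ |
| 2 | $a_0,\dots,a_{n-1}$ | $2nrQ\,s$ |
| 3 | every $R_i$ | $2nrB\Delta\min\{s,BG\}$ |
| 4 | every $b_i$ | $r^2\big(E^2-\max\{0,E-s\}^2\big)$ |
| 5 | every $U_i$ | $2nrB\,s$ |
| 6 | $W_n$ | $nB\,q(s)$ |
| 7 | every $W_i$ | $2nB^2s$ |

We evaluate $Z'$ on $x(j,f,v,\rho,\tau)$, using the inventories of Section 6.1. Write $\equiv$ for equality up to a function of the form
$$\varphi_1(j)+\varphi_2(f)+\varphi_3(v)+\alpha\rho+\beta\tau. \tag{6}$$
All quantities in (3) and (4) are $\equiv0$.

*Lines 1 and 2.* Line 1 contributes $\equiv-nr(jQ-z_R)^2$. Exactly $j$ of the periods $a_i$ hold inventory, so line 2 contributes $\equiv-2nrQ\,jz_R$. Their sum is $\equiv-nr\,z_R^2$.

*Line 3.* For $i\ge f$ we have $s_{R_i}\le B(\Delta(m-1)+n+1)\le BG$. For $i<f$ we have $s_{R_i}\ge Q-B\Delta m\ge BG$. So line 3 contributes
$$\equiv-2nrB\Delta(m-f+1)z_R\equiv2nrB\Delta\,fz_R .$$
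By (4), the running total is
$$\equiv-nr(z_R-B\Delta f)^2=-nr(\omega_F+r\rho)^2 .$$

*Lines 4 and 5.* In line 4 only period $b_j$ matters. It contributes $\equiv-r^2\omega_R^2=-r^2(\omega_F-n\rho)^2$. By (5), the running total becomes
$$\equiv-rB\omega_F^2-nr^2B\rho^2 .$$
Since $\sum_{i=1}^n\min\{i,\rho\}=(n+\frac12)\rho-\frac12\rho^2$, line 5 contributes $\equiv nr^2B\rho^2$. This leaves $-rB\omega_F^2=-rB(\omega_V-n\tau)^2$.

*Lines 6 and 7.* Line 6 contributes $\equiv-nB(\omega_V+r\tau)^2$. By (5), the running total becomes
$$\equiv-B^2\omega_V^2-nrB^2\tau^2 .$$
Line 7 contributes $\equiv nrB^2\tau^2$. What remains depends on $v$ alone.

Thus $Z'$ has the form (6) on canonical plannings. The coefficients $\alpha$ and $\beta$ are differences of values of $Z'$, so they are integers.

By (1), (3) and (4), the variables $\rho,\tau$ enter $s_R$ as $-r\rho+n\tau$ and enter $s_W$ as $-r\tau$. Hence, on canonical plannings,
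$$r^2Z'+r\alpha\,s_R+(r\beta+n\alpha)\,s_W=\psi_1(j)+\psi_2(f)+\psi_3(v)$$
for some integer-valued functions $\psi_1,\psi_2,\psi_3$. Put $\psi_1(0)=0$. We obtain $Z_3$ by adding to the left-hand side the setup costs $\psi_1(i-1)-\psi_1(i)$ at $b_i$, $-\psi_2(i)$ at $F_i$ and $-\psi_3(i)$ at $V_i$. □

**Proposition 1.** *There is an admissible cost structure, with values polynomially bounded in $n$ and $K$, for which every canonical planning is optimal and every pair $(H_i,\,jQ-z_R)$ is exposed. There are $n^3m(n+1)^2$ such pairs.*

**Proof.** Take $Z=L^3Z_0+L^2Z_1+LZ_2+Z_3$. Choose $L$ large enough for the lexicographic order to apply, and larger than the absolute values of the setup costs and linear coefficients of $Z_3$. A polynomial in $n$ and $K$ suffices.

Layer $Z_0$ has a setup cost in every period and a cost per batch. Layer $Z_2$ has positive linear terms in $s_R$ and $s_W$. These outweigh the negative terms of $Z_3$, so $Z$ is admissible. Its setup cost is constant on $M$.

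An optimal planning minimizes $(Z_0,Z_1,Z_2)$. Property 8 gives a canonical planning with the same setup costs, the same number of batches and no higher inventory. That planning is optimal too. By Properties 8 and 9 all canonical plannings have the same cost, so all are optimal.

By Property 5 they reach $n^2m(n+1)^2$ distinct levels, strictly between $0$ and $D$, in each of the $n$ periods of $H$. □

### 6.4 Case with P multiple of B

**Theorem 2.** *For a constant capacity that is a multiple of the batch size, the evaluation complexity is $\Theta(T^4)$. The lower bound holds for admissible instances with data polynomially bounded in $T$.*

**Proof.** Take the instance of Proposition 1 with $m=n$ and $K=15n^2$, so that $T=9n$. Reduce its capacity from $P$ to $Q$. This only removes plannings. The $n^3$ canonical plannings with $\rho=\tau=0$ remain feasible, hence optimal. They give $n^4$ exposed pairs. Properties 3 and 1(b) conclude. □

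### 6.5 General case

**Theorem 3.** *For an arbitrary constant capacity, the evaluation complexity is $\Theta(T^6)$. The lower bound holds for admissible instances with data polynomially bounded in $T$.*

*More generally, for every $K\ge2T$, the evaluation complexity of the instances with $\lfloor P/B\rfloor=K$ is $\Theta(T^4\min\{K,T^2\})$.*

**Proof.** For $T\ge18$, let $n=\lfloor T/9\rfloor$ and $m=\min\{n,\lfloor K/(15n)\rfloor\}$. We have $m\ge1$ because $K\ge18n$. By Proposition 1 and Property 3, the number of evaluations is at least
$$n^5m/3-T=\Omega(T^4\min\{K,T^2\}).$$
Taking $K=T^2$ gives $\Omega(T^6)$ with polynomially bounded data.

Property 1(b) gives the upper bound $\mathcal O(T^6)$. For the bound $\mathcal O(T^4K)$, take an optimal planning as in Property 1(a). Given $t$, let $t'\ge t$ be the first period with $s_{t'}=0$. Then $s_t$ is congruent modulo $B$ to $D_{t'}-D_t-kP$ for some $0\le k\le T$. Also $s_t<T(K+1)B$.

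So $s_t$ belongs to a set of $\mathcal O(T^3K)$ levels that does not depend on the holding costs. It suffices to evaluate each $h_t$ on this set and to return the best planning that visits only such levels. □

### 6.6 Holding costs given by circuits

An algorithm might hope to do better by reading the program that computes $h_t$. The strong exponential time hypothesis (SETH, Impagliazzo and Paturi 2001) excludes any gain in the exponent. It states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be solved in time $\mathcal O(2^{(1-\varepsilon)\nu})$.

**Corollary 1.** *Suppose each $h_t$ is given by a Boolean circuit, and let $\ell$ bound the size of each circuit and the length of each input number. Let $\gamma=3$, $4$ or $6$ according to whether $P$ is infinite, a multiple of $B$, or arbitrary. Under SETH, there is no $\varepsilon>0$ for which a deterministic algorithm solves all admissible instances in time $T^{\gamma-\varepsilon}\ell^{\mathcal O(1)}$.*

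**Proof.** We may assume $\varepsilon<1$. Given a $k$-CNF formula on $\nu$ variables, let $n=2^{\lceil\nu/\gamma\rceil}$. Build the instance of Theorem 1, of Theorem 2, or of Proposition 1 with $m=n$ and $K=15n^2$. The correcting terms of the last layer are found by evaluating $\mathcal O(n)$ canonical plannings, and $L$ can be a fixed power of $n$. So the coefficients and the optimal cost are obtained in $\mathcal O(n^2)$ arithmetic operations.

In each case we have exposed pairs $(H_i,\sigma)$ indexed by $\{1,\dots,n\}^\gamma$. The index is $(i,f,v)$, $(i,j,f,v)$ or $(i,j,f,v,\rho,\tau)$, where we keep only $\rho,\tau\ge1$ in the last case. Whether a pair belongs to this family, and its index, are found by a constant number of Euclidean divisions.

An index has $\gamma\log_2n\ge\nu$ bits. Read its first $\nu$ bits as a truth assignment, and lower $h_{H_i}(\sigma)$ by one whenever this assignment satisfies the formula. Each resulting holding cost has a circuit that can be built in time polynomial in $\nu$.

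By Property 2 the new instance is admissible, and its optimal cost is lower if and only if the formula is satisfiable. As $T=\mathcal O(n)$, the supposed algorithm would decide $k$-SAT in time $2^{(1-\varepsilon/\gamma)\nu}\nu^{\mathcal O(1)}$ for every fixed $k$. This contradicts SETH. □

## 7 Conclusion and perspectives

Table 1 compares our lower bounds with the running times of Akbalik and Rapine (2008). With time-varying setup costs and concave holding costs accessed by evaluation, the two agree in all three cases. In particular, the factor $T^2$ paid when $B$ does not divide $P$ is inherent in the problem.

**Table 1:** Complexity of CLSP-SW under the assumptions of Section 3.

| Capacity | Time (Akbalik and Rapine) | Evaluations needed (this paper) |
|---|---|---|
| $P=+\infty$ | $\mathcal O(T^3)$ | $\Omega(T^3)$ |
| $P \bmod B=0$ | $\mathcal O(T^4)$ | $\Omega(T^4)$ |
| $P$ arbitrary | $\mathcal O(T^6)$ | $\Omega(T^6)$ |

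A faster exact algorithm must therefore rely on a stronger assumption. Our proofs do not cover linear holding costs, a single holding cost function shared by all periods, or stationary setup costs. They give no bound on space. It would also be interesting to know whether the bound $\Theta(T^4K)$ of Theorem 3 extends below $K=2T$, down to capacities of only a few batches.
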